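# Strong NP-hardness of minimising total average cycle stock with rational weights and a fixed dense set of reorder intervals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the choice of reorder intervals from a given set so as to minimise total average cycle stock under a limit on the replenishment rate. Myung and Moon proved the problem NP-hard in the ordinary sense by writing a subset sum instance into the set of intervals. We show that the set can be fixed in advance. With rational item weights, the problem is strongly NP-hard for every set of integer intervals that has positive lower density and can be listed in polynomial time, including {1, 2, 3, …}. We also classify the case in which the possible order frequencies are the positive, strictly monotone values f(1), f(2), … of a fixed rational function with rational coefficients. The problem is polynomial time solvable if f is a polynomial and strongly NP-hard otherwise. In all of these hard cases, it is strongly NP-complete to decide whether the linear programming bound is attained.

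**KEYWORDS** Inventory; complexity; strong NP-hardness; reorder intervals

## 1. Introduction

Silver and Moon (1999) introduced the problem of assigning reorder intervals to a population of items when only certain intervals are permitted and the total replenishment rate is limited. In applications, the permitted intervals come from a calendar or a delivery timetable. They may be all whole numbers of days or all multiples of a review period, and they stay the same when demands and costs change. It is therefore natural to ask for the complexity of the problem when the intervals are fixed in advance.

We use the following notation:

- $n$ = number of items,
- $m$ = number of permitted intervals,
- $N$ = limit on the number of replenishments per unit time,
- $w_i$ = weight of item $i$, which is half its demand rate times its unit cost,
- $t_i$ = reorder interval of item $i$, with order frequency $y_i=1/t_i$,
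- $T_j$ = $j$th permitted interval, with order frequency $Y_j=1/T_j$.

All data are positive rational numbers. The problem is to minimise $\sum_i w_it_i$ subject to $\sum_i 1/t_i\le N$ and $t_i\in\{T_1,\dots,T_m\}$. In terms of frequencies, it reads

$$\text{(P1)}\qquad \min\ \sum_{i=1}^n \frac{w_i}{y_i}\quad\text{subject to}\quad \sum_{i=1}^n y_i\le N,\qquad y_i\in\{Y_1,\dots,Y_m\},\ \ i=1,\dots,n.$$

Silver and Moon (1999) scaled the frequencies to integers and gave a dynamic programme that is pseudo-polynomial in the scaled data. Hsieh (2001) and Billionnet (2003) studied linear programming (LP) relaxations. Myung and Moon (2020) proved that (P1) is NP-hard, even with equal weights, and that it is polynomial time solvable when the frequencies form an arithmetic sequence. Their hardness proof puts the numbers of a subset sum instance into the differences $Y_j-Y_1$. It therefore gives only ordinary NP-hardness, and it does not apply to a prescribed set of intervals. To our knowledge, even the case $T_j=j$ has not been settled.

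The closest result for other problems is due to Wojtczak (2018), who showed that partition, subset sum and knapsack are strongly NP-complete for rational data. We borrow his idea of representing each logical constraint by a prime in the denominators. His reduction designs its own numbers, whereas ours must use those supplied by a prescribed set. Cohen-Hillel and Yedidsion (2018) proved the periodic joint replenishment problem strongly NP-hard, using primes and items whose costs leave two competing intervals. Our items are tuned in a similar way, but their argument rests on a joint ordering cost, which (P1) does not have. Megiddo (2024) discusses the general question of hardness when part of the input is fixed.

The first contribution of this study is a hardness theorem for every dense set of integer intervals. Fix a set of positive integers that has positive lower density and can be listed in polynomial time. We show that (P1), with rational weights, is strongly NP-hard when $T_1,\dots,T_m$ are the first $m$ members of that set. No arithmetic structure is assumed. This strengthens the main theorem of Myung and Moon (2020) from ordinary to strong NP-hardness, and from specially constructed intervals to prescribed ones.

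The second contribution is a classification for positive, strictly monotone frequencies $Y_j=f(j)$, where $f\in\mathbb Q(x)$ is fixed. The problem is polynomial time solvable if $f$ is a polynomial and strongly NP-hard otherwise. In particular, an arithmetic sequence of frequencies is easy, but an arithmetic sequence of intervals is hard. For $T_j=j$, hardness persists when the weights lie within any fixed factor greater than one of each other, although exactly equal weights give an easy problem.

Strong NP-hardness refers throughout to the rational data as given, as in Wojtczak (2018). Scaling the frequencies to integers can make them exponentially large, so there is no conflict with the algorithm of Silver and Moon.

## 2. Problem complexity

A *menu* is an infinite, strictly monotone sequence $T_1,T_2,\dots$ of positive rationals. For a fixed menu, an instance of (P1) consists of the weights, the limit $N$, and the list of the first $m$ intervals. The *height* of a fraction $a/b$ in lowest terms is $\max(|a|,|b|)$. We call the problem *strongly NP-hard* if comparing the optimal value $z(\mathrm{P1})$ with a threshold is NP-hard even when $m$ and the heights of all data, including the threshold, are bounded by a polynomial in $n$.

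**Theorem 1.** Let $T=\{T_1<T_2<\cdots\}$ be a set of positive integers. Suppose that $|T\cap[1,x]|\ge\delta x$ for some $\delta>0$ and all large $x$, and that $T\cap[1,x]$ can be listed in time polynomial in $x$. Then (P1) with menu $T$ is strongly NP-hard, even if $N$ is an integer and every weight is the reciprocal of an integer.

**Theorem 2.** Let $f\in\mathbb Q(x)$ be such that $f(1),f(2),\dots$ are defined, positive and strictly monotone. If $f$ is not a polynomial, then (P1) with $Y_j=f(j)$ is strongly NP-hard, even if $N$ is an integer.

Both proofs start from the following balanced signing problem (BSP).

**BSP INSTANCE:** A finite set $V$ and a family $\mathcal C$ of subsets of $V$, each of size 2 or 4. Every element lies in at most three of the subsets, and some of the 2-element subsets form a partition of $V$.

**QUESTION:** Are there signs $\varepsilon_v\in\{-1,1\}$ such that $\sum_{v\in C}\varepsilon_v=0$ for every $C\in\mathcal C$?

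BSP is NP-complete. To see this, start from the NP-complete problem of signing elements so that no triple in a given family has three equal signs (Schaefer, 1978). Add a new element to each triple. The resulting 4-element set can be balanced exactly when the three old signs are not all equal. Next, replace each element that has $o\ge1$ occurrences by a cycle of $2o+2$ copies. Make each pair of consecutive copies a member of $\mathcal C$, and use distinct even-numbered copies for the occurrences. The cycle forces these copies to agree, and alternate pairs on the cycles partition the elements.

### 2.1. A common reduction

For a prime $q$, let $\operatorname{ord}_q r$ be the exponent of $q$ in the rational number $r$, with $\operatorname{ord}_q0=\infty$. We use the following form of Bézout's identity: $r$ is an integer combination of nonzero rationals $r_1,\dots,r_k$ if and only if $\operatorname{ord}_q r\ge\min_l\operatorname{ord}_q r_l$ for every prime $q$.

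A *gap* of the menu is a difference $Y_j-Y_{j+1}$, and its *end points* are $Y_j$ and $Y_{j+1}$. An *encoding* of a BSP instance consists of

- distinct primes $p_C\ge5$ for $C\in\mathcal C$, called *marked* primes,
- a gap $\gamma_v$ for each $v\in V$, and
- a nonempty list of gaps $\varphi_1,\dots,\varphi_\tau$, called *free* gaps.

With $\mu_q=\min_l\operatorname{ord}_q\varphi_l$, these must satisfy three conditions.

**(E1)** For each $C$ and $p=p_C$, we have $\operatorname{ord}_p\gamma_v<0$ if and only if $v\in C$. Moreover, $\operatorname{ord}_p(\gamma_u-\gamma_v)\ge0$ for all $u,v\in C$.

**(E2)** $\mu_p=0$ for every marked prime $p$.

**(E3)** $\operatorname{ord}_q(\gamma_u-\gamma_v)\ge\mu_q+\operatorname{ord}_q2$ for every unmarked prime $q$ and all $u,v\in V$.

The marked primes enforce the constraints of BSP. The free gaps cancel the other primes that the menu puts into the denominators.

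**Lemma 1.** Suppose that an encoding is given, that its end points are among $Y_1,\dots,Y_m$, and that these frequencies have height at most the integer $H$. In time polynomial in $|V|$, $\tau$, $m$ and $H$, one can construct a feasible instance of (P1) such that

1. $N$ is an integer, $N\le nH$, and each weight is a product of two, possibly equal, end points of gaps in the encoding;
2. $z(\mathrm{P1})\ge N$, with equality if and only if the BSP answer is *yes*.

**Proof.** Let $U=(|V|+\tau)H^7$. Form a list $\mathcal L$ that contains $\gamma_v$ once for each $v$ and $\varphi_l$ exactly $2U$ times for each $l$. We first show that $\mathcal L$ can be signed to have sum zero if and only if the BSP answer is *yes*.

Suppose that $\mathcal L$ has such a signing, and let $\varepsilon_v$ be the sign of $\gamma_v$. Fix $C\in\mathcal C$, $u\in C$ and $p=p_C$. By (E1) and (E2), the signed sum differs from $(\sum_{v\in C}\varepsilon_v)\gamma_u$ by a number of nonnegative order at $p$. Since $\operatorname{ord}_p\gamma_u<0$, the prime $p\ge5$ divides $\sum_{v\in C}\varepsilon_v$. This sum is therefore zero.

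Conversely, let $\varepsilon$ solve the BSP instance and put $\sigma=\sum_v\varepsilon_v\gamma_v$. For a marked prime $p$, (E1) and (E2) give $\operatorname{ord}_p(\sigma/2)\ge0=\mu_p$. The pairs that partition $V$ receive opposite signs, so $\sigma$ is a sum of differences $\gamma_u-\gamma_v$. Hence (E3) gives $\operatorname{ord}_q(\sigma/2)\ge\mu_q$ for every unmarked $q$. It follows that $\sigma/2=\sum_lx_l\varphi_l$ for some integers $x_l$.

Every gap is nonzero, has height at most $H^2$, and has absolute value at most $H$. For $l\ge2$, some positive integer not exceeding $H^4$ multiplies $\varphi_l$ to an integer multiple of $\varphi_1$. We may thus assume that $0\le x_l<H^4$ for $l\ge2$. Then
$$|x_1|\le H^2\left(|V|H+\tau H^5\right)\le U.$$
The $2U$ copies of $\varphi_l$ can therefore be signed to have sum $-2x_l\varphi_l$, which makes the total zero.

We now construct the items. For each entry $Y_j-Y_{j+1}$ of $\mathcal L$, create an item $i$ with $(a_i,b_i)=(Y_j,Y_{j+1})$. For these items,
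$$N_0:=\sum_i\frac{a_i+b_i}{2}=\sum_ib_i+U\sum_l\varphi_l+\frac12\sum_v\gamma_v.$$
The last term is an integer combination of the gaps in the encoding. Indeed, Bézout's condition is immediate at odd primes. At the prime 2, it follows from (E3) by writing $(\gamma_u+\gamma_v)/2=\gamma_v+(\gamma_u-\gamma_v)/2$ for each pair of the partition.

Consequently $N_0=\sum_jc_jY_j$, where $Y_j$ ranges over the end points and the integers $c_j$ can be found by the extended Euclidean algorithm. For each such $j$, add fewer than $H$ items with $a_i=b_i=Y_j$, their number being congruent to $-c_j$ modulo the denominator of $Y_j$. Set
$$w_i=a_ib_i,\qquad N=\sum_{i=1}^n\frac{a_i+b_i}{2},$$
where the sum includes the added items. Property 1 holds, and $y_i=\min(a_i,b_i)$ is feasible.

No frequency $y$ of the menu lies strictly between $a_i$ and $b_i$. Therefore
$$\frac{w_i}{y}+y=a_i+b_i+\frac{(y-a_i)(y-b_i)}{y}\ \ge\ a_i+b_i, \tag{1}$$
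with equality exactly when $y\in\{a_i,b_i\}$. Every feasible solution thus satisfies
$$\sum_i\frac{w_i}{y_i}\ \ge\ 2N-\sum_iy_i\ \ge\ N.$$
Its cost equals $N$ if and only if $y_i\in\{a_i,b_i\}$ for all $i$ and $\sum_iy_i=N$. Writing $y_i=(a_i+b_i)/2\pm(a_i-b_i)/2$, we see that this is possible exactly when $\mathcal L$ can be signed to have sum zero. □

Inequality (1) holds on the whole menu, so the lemma remains true if all intervals of the menu are permitted.

From now on, let $\kappa=|\mathcal C|$ and $R=\max(R_0,\kappa^2)$, where $R_0$ is a sufficiently large integer that does not depend on the BSP instance. We have $|V|/2\le\kappa\le3|V|/2$, and $n\ge|V|$ in Lemma 1. To prove either theorem, it therefore suffices to construct an encoding in time polynomial in $R$, with $m$ and $H$ polynomial in $R$.

### 2.2. Dense sets of integer intervals

A dense set may miss entire residue classes, so we cannot simply prescribe the prime factors of its members. The next lemma limits the classes in which it is underrepresented. It is a standard consequence of the large sieve, in the spirit of the dual Turán–Kubilius inequality (Elliott, 1979).

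**Lemma 2.** Let $S$ contain at least $\theta L>0$ terms of an $L$-term arithmetic progression of integers with difference $W$, and no other elements. Let $\mathcal M$ be a set of pairwise coprime integers in $[2,\sqrt L]$, all coprime to $W$. Give each residue class modulo $M\in\mathcal M$ the *mass* $1/M$, and call it *thin* if it contains fewer than $|S|/(2M)$ members of $S$. Then the thin classes have total mass at most $8/\theta$.

**Proof.** An affine change of variable permutes the classes, so we may assume that $S\subseteq\{1,\dots,L\}$. Put $\widehat S(\alpha)=\sum_{k\in S}\exp(2\pi\mathrm i k\alpha)$. The large sieve inequality (Montgomery & Vaughan, 1973) states that
$$\sum_\alpha|\widehat S(\alpha)|^2\le(L+\Delta^{-1})|S|$$
for any points $\alpha$ whose pairwise distances modulo 1 are at least $\Delta$. The fractions $b/M$ with $M\in\mathcal M$ and $0<b<M$ are distinct, and their distances are at least $1/L$. Let $S(M,a)$ count the members of $S$ congruent to $a$ modulo $M$. By Parseval's identity,
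$$\sum_{M\in\mathcal M}M\sum_{a\bmod M}\Bigl(S(M,a)-\frac{|S|}{M}\Bigr)^2=\sum_{M\in\mathcal M}\sum_{b=1}^{M-1}|\widehat S(b/M)|^2\le2L|S|.$$
Each thin class contributes at least $|S|^2/(4M)$ to the left side. The total mass is thus at most $8L/|S|\le8/\theta$. □

**Proof of Theorem 1.** For $k\in T$, let $k^+$ be the next member of $T$. The gaps are the numbers $1/k-1/k^+$. Put $G=\lceil4/\delta\rceil$ and
$$B(x)=\{k\in T:\ k^+\le x,\ k^+-k\le G\}.$$
At most $x/G$ consecutive differences within $[1,x]$ exceed $G$. Hence $|B(x)|\ge\delta x/2$ for all large $x$.

We may take $\delta$ to be rational. Define the constants
$$\beta=\frac{\delta}{2G},\qquad q_0=\Bigl\lceil\frac{16}{\beta}\Bigr\rceil,\qquad c_0=\frac{16}{\delta},\qquad c_1=c_0+q_0,\qquad \theta=\frac{\beta\exp(-4c_1)}{2G}.$$
Note that $q_0\ge G$. Fix integers $\Lambda$, $r$ and $K$ with
$$\Lambda\ge\frac{16c_0}{\beta},\qquad r\ge\max\Bigl(22,\frac{256c_1}{\beta}\Bigr),\qquad \ln K>\frac{1024}{\theta}+c_1+2.$$
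Let $z_l=R^{Kr^l}$ for $0\le l\le\Lambda+1$, and let $X=z_{\Lambda+1}$. The permitted intervals will be $T\cap[1,X]$. Since $X$ is polynomial in $R$, every choice below can be made in polynomial time by enumeration.

*(Step 1) Remove the intervals with unsuitable prime factors.*

Call a prime $q\le z_\Lambda$ *scarce* if it divides fewer than $|B(X)|/(2q)$ members of $B(X)$. By Lemma 2, the reciprocals of the scarce primes sum to at most $c_0$. Hence there is an $l\in\{1,\dots,\Lambda\}$ for which the scarce primes in $(z_{l-1},z_l]$ have reciprocal sum at most $\beta/16$. Put $z=z_{l-1}$ and $x=z_l=z^r$.

Let $\Pi$ consist of all primes up to $q_0$ and all scarce primes up to $z$. Its members are at most $z$, and $\sum_{q\in\Pi}1/q\le c_1$. Write $s(k)$ for the largest divisor of $k$ whose prime factors all lie in $\Pi$. Call a positive integer $k\le x$ *exceptional* if at least one of the following holds:

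- (a) $k$ has a scarce prime factor in $(z,x]$;
- (b) $q^2$ divides $k$ for some prime $q>q_0$;
- (c) $s(k)>x^{1/8}$.

Each condition holds for at most $\beta x/16$ integers. For (a), this follows from the choice of $l$. For (b), the count is at most $x/q_0$. For (c), we have
$$\sum_{k\le x}\ln s(k)\le x\sum_{q\in\Pi}\frac{\ln q}{q-1}\le\frac{2c_1x\ln x}{r},$$
so the count is at most $16c_1x/r$.

For some $g\le G$, at least $\beta x$ members of $B(x)$ satisfy $k^+=k+g$. Delete those for which $k$ or $k+g$ is exceptional. The remaining set $S_0$ has at least $\beta x/2$ members.

*(Step 2) Make the contributions of the primes in $\Pi$ agree.*

Partition $S_0$ first by the pair $(s,s')=(s(k),s(k+g))$, and then by the residue of $k$ modulo
$$W=2\cdot G!\,(ss')^2.$$
For a given pair, $k$ lies in a single class modulo $\operatorname{lcm}(s,s')$. This modulus is at least $ss'/G$, because $\gcd(s,s')$ divides $g$. The pair therefore gives at most $GW/(ss')$ parts. If every part had fewer than $\theta x/W$ members, then
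$$|S_0|<\theta xG\sum_{s,s'}\frac1{ss'}\le\theta xG\prod_{q\in\Pi}\Bigl(1-\frac1q\Bigr)^{-2}\le\theta xG\exp(4c_1)=\frac{\beta x}2,$$
a contradiction. Fix a part $S$ that maximises $|S|W$, together with its $s$, $s'$ and $W$. Then $|S|\ge\theta x/W$, and $W\le2\cdot G!\sqrt x$ by (c).

*(Step 3) Choose the marked primes.*

We process the sets $C\in\mathcal C$ one at a time. For each, we choose a new prime $p_C\in(R,z_0]$ outside $\Pi$ and a residue $a_C\in\{p_C,2p_C,\dots,(p_C-1)p_C\}$.

At any stage, let $S_v$ consist of the members of $S$ that are congruent to $a_C$ modulo $p_C^2$ for every processed $C$ containing $v$. Let $W_v$ be $W$ times the product of these moduli. If there are $\nu_v\le3$ such sets, we maintain
$$|S_v|\ge2^{-\nu_v}\,\theta x/W_v. \tag{2}$$
The set $S_v$ lies in one class modulo $W_v$. Let $L_v$ be the number of members of that class in $[1,x]$. Since $W_v\le2\cdot G!\sqrt x\,z_0^6$ and $x\ge z_0^{22}$, inequality (2) gives, for large $R_0$,
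$$z_0^4\le\frac{x}{2W_v}\le L_v\le\frac{2x}{W_v},\qquad |S_v|\ge\frac{\theta L_v}{16}. \tag{3}$$

Consider the next set $C$. By Mertens' theorem, $\sum_{R<p\le R^K}1/p$ tends to $\ln K$ as $R\to\infty$. The primes already marked contribute at most $\kappa/R\le1$. Hence the available primes have reciprocal sum at least $\ln K-c_1-2>1024/\theta$. Each available prime $p$ supplies $p-1$ candidate classes of mass $1/p^2$. The candidate classes thus have total mass greater than $512/\theta$.

For each $v\in C$, apply Lemma 2 to $S_v$, taking the squares of the available primes as moduli. These are coprime to $W_v$ and at most $\sqrt{L_v}$. By (3), the classes that are thin for $S_v$ have mass at most $128/\theta$. As $|C|\le4$, some candidate class is thin for no $v\in C$. Choosing it preserves (2).

*(Step 4) Choose the gaps $\gamma_v$.*

After all sets have been processed, fix $v$. A marked prime $p_C$ with $v\notin C$ is coprime to $W_v$. It therefore divides $k(k+g)$ for at most $2(L_v/R+1)\le4L_v/R$ members $k$ of $S_v$. All such primes together exclude at most $4L_v/\sqrt R$ members, which is less than $|S_v|$ by (3). Choose a remaining member $k_v$ and set
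$$\gamma_v=\frac1{k_v}-\frac1{k_v+g}.$$

Let $p=p_C$. If $v\notin C$, then $\operatorname{ord}_p\gamma_v\ge0$. If $v\in C$, then $\operatorname{ord}_pk_v=1$ and $p\nmid k_v+g$, so $\operatorname{ord}_p\gamma_v=-1$. For $u,v\in C$, we have $p^2\mid k_u-k_v$. Hence $\operatorname{ord}_p(1/k_u-1/k_v)\ge0$, and so $\operatorname{ord}_p(\gamma_u-\gamma_v)\ge0$. This proves (E1).

*(Step 5) Choose the free gaps.*

Declare free every gap $1/k-1/k^+$ for which $k\in B(X)$ and no marked prime divides $kk^+$. We claim that if $q=1$, or if $q\le x$ is a prime that is neither scarce nor marked, then some free gap has $q\mid k$.

Indeed, $B(X)$ contains at least $\delta X/(4q)$ multiples of $q$. If a marked prime $p$ divides $kk^+$, then $k$ lies in one of $G+1$ classes modulo $p$. The number of multiples of $q$ excluded by the marked primes is thus at most
$$\kappa(G+1)\Bigl(\frac{X}{qR}+1\Bigr)\le\frac{2(G+1)X}{q\sqrt R}<\frac{\delta X}{4q}.$$
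This proves the claim, and in particular free gaps exist. Each has the form $g'/(kk^+)$ with $1\le g'\le G$. Hence (E2) holds, and $\mu_q\le\operatorname{ord}_q(G!)$ for every prime $q$.

It remains to check (E3). First let $q\in\Pi$. Both $k_u$ and $k_v$ have order $\operatorname{ord}_qs$ at $q$, and $W$ divides their difference. Thus
$$\operatorname{ord}_q\Bigl(\frac1{k_u}-\frac1{k_v}\Bigr)\ge\operatorname{ord}_qW-2\operatorname{ord}_qs\ge\operatorname{ord}_q(2\cdot G!)\ge\mu_q+\operatorname{ord}_q2.$$
The same argument applies to $k_u+g$ and $k_v+g$, with $s'$ in place of $s$. Hence (E3) holds at $q$.

Now let $q\notin\Pi$ be unmarked. Then $q>q_0\ge G$, so $q$ is odd and $\mu_q\le0$. If $q$ divides none of the numbers $k_v(k_v+g)$, then (E3) is immediate. Otherwise $q\le x$, and $q$ is not scarce, by (a) and the definition of $\Pi$. The claim gives a free gap with $q\mid k$. Since $q>G$, this shows that $\mu_q\le-1$. By (b), $\operatorname{ord}_q\gamma_v\ge-1$ for every $v$, so (E3) holds again.

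We have constructed an encoding with $m,\tau\le X$ and $H=X$. Lemma 1 completes the proof, since a product of two end points is the reciprocal of an integer. □

### 2.3. Frequencies given by a rational function

**Proof of Theorem 2.** The gaps are the values $h(j)$, where $h(x)=f(x)-f(x+1)$. A pole of $f$ with largest real part is not a pole of $f(x+1)$, so it is a pole of $h$. Write $h=P/Q$, where $P,Q\in\mathbb Z[x]$ are coprime over $\mathbb Q$ and $D=\deg Q\ge1$. Neither $P$ nor $Q$ vanishes at a positive integer. For all positive integers $j$ and $j'$,
$$h(j)-h(j')\ \in\ \frac{j-j'}{Q(j)Q(j')}\,\mathbb Z. \tag{4}$$
Some nonzero integer $\rho$ is a combination of $P$ and $Q$ with coefficients in $\mathbb Z[x]$. Put $W=6|\rho P(1)|\,Q(1)^2$. If a prime $q\nmid W$ divides $Q(j)$, then it does not divide $P(j)$, and so
$$\operatorname{ord}_qh(j)=-\operatorname{ord}_qQ(j). \tag{5}$$

By the Chebotarev density theorem, the primes modulo which a nonconstant integer polynomial has a root have positive natural density among all primes (see Stevenhagen & Lenstra, 1996). For large $R_0$, we can therefore find distinct primes $p_C\in(R,R^2]$ not dividing $W$, and integers $a_C\in[1,p_C]$, such that $e_C=\operatorname{ord}_{p_C}Q(a_C)\ge1$. Put $M_C=p_C^{2e_C}$. Then $M_C\le Q(a_C)^2$, which is polynomial in $R$.

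We use the following observation twice. Among any $R$ consecutive positive members of a class modulo $M$, there is a $j$ such that no marked prime coprime to $M$ divides $Q(j)$. Indeed, these members are distinct modulo each such prime, and $Q$ is a nonzero polynomial modulo that prime. At most $D\kappa<R$ members are therefore excluded.

For each $v$, use the Chinese remainder theorem and the observation to choose a polynomially bounded $j_v$ such that
$$j_v\equiv1\pmod W,\qquad j_v\equiv a_C\pmod{M_C}\ \text{ if }v\in C,\qquad p_C\nmid Q(j_v)\ \text{ if }v\notin C.$$
Set $\gamma_v=h(j_v)$. For $v\in C$, we have $\operatorname{ord}_{p_C}Q(j_v)=e_C$. Thus (4) and (5) give (E1).

Declare $h(1)$ free. In addition, consider each $v$ and each unmarked prime $q\nmid W$ with $e=\operatorname{ord}_qQ(j_v)\ge1$. By the observation, there is a $j'$ with
$$j'\equiv j_v\pmod{q^e},\qquad j_v\le j'<j_v+Rq^e, \tag{6}$$
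such that no marked prime divides $Q(j')$. Declare $h(j')$ free. All of these numbers are polynomially bounded and can be found by enumeration.

For every prime $q\nmid W$, we have $\mu_q\le\operatorname{ord}_qh(1)=0$. No free gap has a marked prime in its denominator, so (E2) holds.

Let $q\nmid W$ be unmarked, so that $q$ is odd. Whenever $\operatorname{ord}_q\gamma_v<0$, the gap chosen in (6) satisfies $\operatorname{ord}_qh(j')\le\operatorname{ord}_q\gamma_v$ by (5). Hence $\mu_q\le\operatorname{ord}_q\gamma_v$ for all $v$, which gives (E3).

Finally, let $q\mid W$. Then $\operatorname{ord}_qW>\operatorname{ord}_qQ(1)$, so $\operatorname{ord}_qQ(j_v)=\operatorname{ord}_qQ(1)$ for all $v$. By (4),
$$\operatorname{ord}_q(\gamma_u-\gamma_v)\ge\operatorname{ord}_qW-2\operatorname{ord}_qQ(1)\ge\operatorname{ord}_q(2P(1))\ge\mu_q+\operatorname{ord}_q2.$$
Thus (E3) holds, and Lemma 1 applies. □

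For the most common menu, the items can be made almost identical.

**Corollary 1.** For every fixed $\eta>0$, (P1) with $T_j=j$ remains strongly NP-hard when $\max_iw_i\le(1+\eta)\min_iw_i$.

**Proof.** Here $P=1$ and $Q(x)=x(x+1)$. Repeat the preceding construction with
$$\ell=R^2,\qquad W=6Q(\ell)^2,\qquad Z=WR^{14},$$
and require $j_v\equiv\ell\pmod W$ in place of $j_v\equiv1\pmod W$. At most one prime above $R$ divides $W$, so enough marked primes are available. Take $a_C=p_C$, so that $M_C=p_C^2\le R^4$. The modulus that determines $j_v$ is at most $WR^{12}$, so we can choose $j_v\in[Z,Z(1+1/R)]$.

Replace the free gap $h(1)$ by a gap $h(j^*)$ such that $Z\le j^*<Z+R$ and no marked prime divides $Q(j^*)$. Every gap has numerator 1, so $\mu_q\le0$ for all $q$. Conditions (E1)–(E3) follow as before, with $Q(\ell)$ in place of $Q(1)$.

We have $\ell\mid j_v$ and $\ell+1\mid j_v+1$. A prime power $q^e$ in (6) is coprime to $\ell(\ell+1)$, so it divides $j_v/\ell$ or $(j_v+1)/(\ell+1)$. Hence $q^e\le j_v/R^2$ and $j'\le j_v(1+1/R)$. All end points therefore correspond to intervals in $[Z,Z(1+1/R)^3]$. By Lemma 1, the ratio of any two weights is at most $(1+1/R)^6$, which is at most $1+\eta$ for large $R_0$. □

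## 3. Polynomial time solvable cases

We now record two standard dynamic programmes that mark the limits of the hardness results. The first is essentially that of Silver and Moon (1999).

**Theorem 3.** (P1) can be solved with $O(n^2mM)$ arithmetic operations on numbers of polynomial length if a rational $c>0$ is given such that either

1. all $cY_j$ are integers not exceeding $M$, or
2. all $cw_iT_j$ are integers not exceeding $M$.

**Proof.** In the first case, compute, for each $k\le n$ and each integer $b\le nM$, the least cost of the first $k$ items subject to $c\sum_{i\le k}y_i=b$. In the second case, compute their least total frequency subject to $c\sum_{i\le k}w_it_i=b$. Each entry is a minimum of at most $m$ terms obtained from the entries for $k-1$. The optimum is read from the entries for $k=n$ whose total frequency is at most $N$. □

If $f$ is a fixed polynomial, the first case applies with $M=O(m^{\deg f})$. Together with Theorem 2, this gives the classification.

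**Corollary 2.** Fix $f\in\mathbb Q(x)$ such that $f(1),f(2),\dots$ are defined, positive and strictly monotone. Then (P1) with $Y_j=f(j)$ is polynomial time solvable if $f$ is a polynomial, and strongly NP-hard otherwise.

Unless P = NP, Theorem 3 also rules out three extensions of Theorem 1.

- The density assumption cannot simply be deleted. For $T_j=2^{j-1}$, the first case applies with $M=T_m$, so the problem is not strongly NP-hard.
- The weights cannot be required to be polynomially bounded integers. A dense menu has $T_m=O(m)$, so the second case would apply.
- For the same reason, the weights cannot be required to be equal. Thus the equal-weight corollary of Myung and Moon (2020) has no analogue for these menus, and $\eta$ cannot be zero in Corollary 1.

## 4. Relaxation methods

The LP relaxation used by Billionnet (2003) is
$$(\overline{\mathrm{P2}})\qquad\min\ \sum_{i,j}\frac{w_i}{Y_j}x_{ij}\quad\text{subject to}\quad\sum_{i,j}Y_jx_{ij}\le N,\qquad\sum_jx_{ij}=1\ \text{ for all } i,\qquad x_{ij}\ge0.$$
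Myung and Moon (2020) showed that its value equals that of the relaxation of Hsieh (2001) and can be found by a greedy algorithm. Our construction shows that it is nevertheless hard to recognise when this bound is exact.

**Theorem 4.** For every menu satisfying the hypotheses of Theorem 1 or Theorem 2, deciding whether $z(\mathrm{P1})=z(\overline{\mathrm{P2}})$ is strongly NP-complete.

**Proof.** A solution of (P1) that attains the LP value is a certificate, so the question is in NP. Consider an instance from Lemma 1. Multiplying (1) at $y=Y_j$ by $x_{ij}$ and summing gives $z(\overline{\mathrm{P2}})\ge N$. Assigning half of item $i$ to $a_i$ and half to $b_i$ gives total frequency $N$ and cost $N$. Hence $z(\overline{\mathrm{P2}})=N$, and the two optimal values agree exactly when the BSP answer is *yes*. □

## 5. Conclusions

We showed that the difficulty of minimising total average cycle stock does not depend on an artificial choice of reorder intervals. With rational weights, the problem is strongly NP-hard for every efficiently listable set of integer intervals of positive lower density. For positive, strictly monotone frequencies given by a fixed $f\in\mathbb Q(x)$, it is polynomial time solvable when $f$ is a polynomial and strongly NP-hard otherwise.

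These results concern exact solution. The reductions have large polynomial degree, and they do not imply hardness of approximation. They also leave open the complexity for some natural sets of density zero, such as the primes.
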